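# A SHARP TRADE-OFF BETWEEN PARENTS AND TIGHTNESS IN VARIATIONAL APPROXIMATIONS OF INCONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The observational inconsistency of a probabilistic dependency graph (PDG) can be bounded from above by optimizing over Bayesian networks on the same variables. We determine, up to constant factors, how loose this bound can be when each node has at most $k$ parents. Fix $d$ and $r$, and consider PDGs on $n$ variables with $d$ values each, whose beliefs involve at most $r$ variables and have entries at least $1/n$. For large $n$, $k\ge2$ and $d^k\le n/\log^2 n$, the worst-case gap per unit of total confidence is $\Theta(1/(d^k+k\log n))$ if the network structure may depend on the beliefs. It is $\Theta(d^{-k})$ if the structure is chosen before the probabilities are seen. The treewidth of the PDG appears in neither rate. In particular, two parents per node make this gap vanish as $n$ grows, and one parent does not. When $d^k\le\sqrt n/\log n$, both lower bounds already hold for consistent PDGs in which each variable occurs in at most three pairwise beliefs. These results concern the best network in each family; they do not give a polynomial-time algorithm for finding it.

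## 1 INTRODUCTION

A reasoner who collects probabilistic reports from many sources will usually find that no joint distribution satisfies them all. Probabilistic dependency graphs (Richardson & Halpern, 2021) represent such collections. They measure the conflict by the *inconsistency*: the least incompatibility that any joint distribution has with the reports. Computing it requires some way of writing down a candidate joint. The algorithms of Richardson et al. (2023) use cluster trees, which lose nothing but have size exponential in the treewidth of the PDG.

Anonymous (2026) propose using a sparse Bayesian network (BN) instead, trained with sampled gradients. The resulting *variational inconsistency* is an upper bound, and the choice of network trades its tightness against its cost. That work shows that a network as rich as the cluster tree is exact. It leaves the gap of sparser networks unquantified, and it identifies adaptation of the structure as a direction for further work. How many parents does a good approximation need? Must their number grow with the treewidth? How much can adapting the structure gain?

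We answer these questions in the worst case. Suppose that the $n$ variables have $d$ values each, and that beliefs involve boundedly many variables and have entries at least $1/n$. Measure the gap per unit of total confidence. For large $n$, $k\ge 2$ and $d^k\le n/\log^2n$, the optimal gap with $k$ parents is

$$
\Theta\!\left(\frac1{d^k}\right)\ \text{ for a structure fixed in advance},
\qquad
\Theta\!\left(\frac1{d^k+k\log n}\right)\ \text{ for an adapted structure}.
$$

The term $d^k$ counts the rows of a node's table. The term $k\log n$ is the information in its choice of parents, and it accounts for the entire benefit of adaptation. Thus $\log_d(1/\varepsilon)+O(1)$ parents give accuracy $\varepsilon$ once $n$ is large, whatever the treewidth. With adaptation, two parents give accuracy $O(1/\log n)$.

The upper bounds set aside a few variables that carry little confidence. These variables generate and distribute a random index, and all other variables read their values from it. The networks involved look nothing like the PDG's own graph.

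The lower bounds need more care, especially for PDGs with $O(n)$ beliefs, the regime of the experiments in Anonymous (2026). Our sparse hard instances are specified by at most $n/2$ bits. A two-parent network has order $n\log n$ bits in its wiring alone, so counting networks proves nothing. We show that the beliefs can force most nodes to act as copies of others, and that the tables and wiring of a copy are then of almost no use. For $d^k\le\sqrt n/\log n$, this gives the sharp rates on PDGs of degree three.

## 2 RELATED WORK

Richardson & Halpern (2021) define inconsistency, Richardson (2022) relates it to standard losses, and Richardson et al. (2023) compute it under bounded treewidth. The variational problem studied here is due to Anonymous (2026); we know of no earlier bound on its gap for sparse networks. Classical BN approximation (Chow & Liu, 1968) and mean-field bounds (Jain et al., 2019) concern divergences between full joints, whereas incompatibility sees only local marginals.

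Several of our tools are established. Small-support models of probabilistic constraints appear in Fagin et al. (1990), and sparsification by sampling is Maurey's method (Pisier, 1981). Lemma 1 is essentially the bias bound for empirical entropy (Paninski, 2003). Networks in which a few nodes point to a mixture component occur in the testing lower bounds of Canonne et al. (2017). Our lookup network borrows the shared tables of Lupanov (1958) and Arlazarov et al. (1970).

The closest lower bounds concern the number of bits in a sketch of low-order marginals or inner products (Van Gucht et al., 2015; Liberty et al., 2016; Alon & Klartag, 2017). Our dense instances exhibit the same phenomenon, and we decode them by the Fourier method of Dwork & Yekhanin (2008). We handle real-valued tables by bounding mutual information with a universal code, as in Yang & Barron (1999), using the Dirichlet mixture of Cooper & Herskovits (1992). Sketch bounds cannot give our degree-three result, because those PDGs have shorter descriptions than the networks they defeat. The additional ingredient is Lemma 2, which charges only one node in each group of near-copies.

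## 3 PRELIMINARIES

**Probabilities and variables.** There are $n$ variables, each taking values in $\mathbb Z_d$. The integers $d\ge2$ and $r\ge2$ are fixed, and asymptotic notation hides constants depending only on them. Logarithms are natural unless a base is shown. We write $D$, $H$ and $I$ for relative entropy, entropy and mutual information. We use the data-processing, Pinsker and Fano inequalities in their standard forms (Cover & Thomas, 2006).

**Definition 1.** A *PDG* $\mathcal M$ has a finite set $\mathcal A$ of arcs $S\xrightarrow{a}T$, where $S$ and $T$ are disjoint sets of variables with $|S\cup T|\le r$. Each arc carries a conditional distribution $\mathbb P_a(T\mid S)$, called a *belief*, and a confidence $\beta_a\in[0,\infty)$. The total confidence is $B=\sum_a\beta_a>0$. For a joint distribution $\mu$, put

$$
\mathrm{Inc}_a(\mu)=D\big(\mu(S,T)\,\big\|\,\mathbb P_a(T\mid S)\mu(S)\big)
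=\mathbb E_\mu\log\frac1{\mathbb P_a(T\mid S)}-H_\mu(T\mid S). \tag{1}
$$

The *incompatibility* is $\mathrm{Inc}_{\mathcal M}(\mu)=\sum_a\beta_a\mathrm{Inc}_a(\mu)$, and the *inconsistency* is $\langle\!\langle\mathcal M\rangle\!\rangle=\min_\mu\mathrm{Inc}_{\mathcal M}(\mu)$. The PDG is *consistent* if this minimum is zero.

Like Anonymous (2026), we use only observational terms and assume that beliefs have full support. Let $L$ be the largest value of $\log(1/\mathbb P_a(t\mid s))$. By (1), $0\le\mathrm{Inc}_a(\mu)\le L$ for every $\mu$.

**Variational families.** All directed acyclic graphs (DAGs) below are on the PDG's own variables, with no latent nodes. Let $\mathcal G_k$ be the set of DAGs in which every node has at most $k$ parents.

**Definition 2.** Let $\langle\!\langle\mathcal M\rangle\!\rangle^G$ be the minimum of $\mathrm{Inc}_{\mathcal M}$ over distributions that factorize according to $G$. The *gap* of $G$ is

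$$
\mathrm{gap}(\mathcal M,G)=\frac{\langle\!\langle\mathcal M\rangle\!\rangle^G-\langle\!\langle\mathcal M\rangle\!\rangle}{B}.
$$

Since (1) is continuous in $\mu$, the value $\langle\!\langle\mathcal M\rangle\!\rangle^G$ is also the infimum over strictly positive tables. It therefore equals the logit-parameterized variational inconsistency of Anonymous (2026).

**Definition 3.** Call a PDG *admissible* if every belief entry is at least $1/n$. Taking suprema over admissible PDGs on $n$ variables, define

$$
\Gamma_{\rm ad}(n,k)=\sup_{\mathcal M}\ \min_{G\in\mathcal G_k}\mathrm{gap}(\mathcal M,G),
\qquad
\Gamma_{\rm fix}(n,k)=\sup_{\mathcal A,\beta}\ \min_{G\in\mathcal G_k}\ \sup_{\mathbb P}\ \mathrm{gap}(\mathcal M,G).
$$

An *adapted* structure may depend on the whole PDG. A *fixed* structure may depend on the arcs and confidences, but not on the probabilities.

## 4 METHODOLOGY

We first replace an optimal joint by a few assignments, and then give two ways of generating those assignments with a sparse BN. Finally, we bound the information that any sparse BN can convey through its samples. Proofs are in Appendices A and B.

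### 4.1 RECONCILING BELIEFS WITH FEW ASSIGNMENTS

**Lemma 1.** *Let $\hat\nu$ be the empirical distribution of $K$ independent samples from a joint distribution $\nu$. Then*

$$
\mathbb E\,\mathrm{Inc}_{\mathcal M}(\hat\nu)\le\mathrm{Inc}_{\mathcal M}(\nu)+Bd^r/K .
$$

Because $\hat\nu$ is itself a joint distribution, the plug-in value $\mathrm{Inc}_{\mathcal M}(\hat\nu)$ is always a valid upper bound on the inconsistency. However, $\hat\nu$ need not factorize over a sparse DAG. We modify it on a few variables so that it does.

### 4.2 HUB NETWORKS

The *load* of a variable is the total confidence of the arcs containing it. The *hub network* makes the $k$ variables of least load roots, and makes them the parents of every other variable. Their $d^k$ joint values index the assignments.

**Theorem 1.** *For every PDG and $1\le k\le n$, the hub network $G\in\mathcal G_k$ satisfies*

$$
\mathrm{gap}(\mathcal M,G)\le d^{\,r-k}+\frac{rkL}{n}.
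$$

This DAG depends only on the arcs and confidences. Each arc marginal under it is a mixture of $d^k$ product distributions. The incompatibility and its logit gradient can therefore be evaluated exactly in $O(d^k(n+|\mathcal A|))$ arithmetic operations, without sampling.

If $B=O(n)$, taking $k=\lceil\log_dn\rceil$ gives a network with $O(n^2)$ parameters. Its variational inconsistency exceeds the true value by $O(1+L\log n)$ nats *in total*, even when the cluster tree is exponentially large.

### 4.3 LOOKUP NETWORKS

With two parents, a table can index only $d^2$ assignments. The choice of parents can hold much more. We split the assignments into $k$ blocks of logarithmic length. For each block, we reserve one node for every pattern of values that a variable could take on that block. Each ordinary variable then selects as its parents the $k$ nodes that spell out its own values.

**Theorem 2.** *Let $k\ge2$, $n\ge d^2$ and $b=\lfloor\frac12\log_dn\rfloor$. For every PDG there is a $G\in\mathcal G_k$ with*

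$$
\mathrm{gap}(\mathcal M,G)\le\frac{d^{\,r+1}}{kb}+\frac{5rkL}{\sqrt n}.
$$

Both constructions are explicit. Given samples from any candidate $\nu$, they produce a network whose expected incompatibility exceeds that of $\nu$ by at most $B$ times the stated bound.

### 4.4 THE INFORMATION CARRIED BY A SPARSE NETWORK

Partition the variables into $q$ *groups*, and arrange each group along a path. Let $\mathcal E$ be the set of path edges. For $e=(V,V')\in\mathcal E$ and an assignment $x$, write $\Delta_e(x)=x_{V'}-x_V\in\mathbb Z_d$.

**Lemma 2.** *Let $F$ be a random variable with finitely many values. For each value $f$, let $\mu_f$ factorize according to some $G_f\in\mathcal G_k$. Given $F=f$, draw $x^1,\dots,x^N$ independently from $\mu_f$. For every strictly positive distribution $P_0$ on $\mathbb Z_d$,*

$$
I(F;x^{1:N})\le N\sum_{e\in\mathcal E}\mathbb E\log\frac1{P_0(\Delta_e(x^1))}
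+q\left[d^{k+1}\log\Big(1+\frac N{d^k}\Big)+(k+1)\log(n+1)\right].
$$

*If $G_f$ does not depend on $f$, the term $(k+1)\log(n+1)$ can be omitted.*

The bracket is multiplied by the number of groups, which may be far smaller than $n$. When the members of each group nearly always agree, and $P_0$ is concentrated at zero, the first term is small too. No relationship between the groups and the DAGs is assumed.

## 5 RESULTS

**Theorem 3 (Optimal trade-off).** *For all sufficiently large $n$ and all $k\ge2$ with $d^k\le n/\log^2n$,*

$$
\Gamma_{\rm ad}(n,k)=\Theta\!\left(\frac1{d^k+k\log n}\right),
\qquad
\Gamma_{\rm fix}(n,k)=\Theta\big(d^{-k}\big).
$$

*Proof.* Admissibility gives $L\le\log n$, and the range of $k$ gives $k\le2\log n$. Hence $rkL/n\le2rd^{-k}$, and Theorem 1 yields $\Gamma_{\rm ad}\le\Gamma_{\rm fix}=O(d^{-k})$.

Also $b\ge\frac14\log_dn$ and $k^2\log^2n=O(\sqrt n)$, so Theorem 2 yields $\Gamma_{\rm ad}=O(1/(k\log n))$. The smaller of these two bounds is $O(1/(d^k+k\log n))$. The lower bounds follow from Theorem 4(a) below. ∎

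### 5.1 CONSISTENT PDGS THAT DEFEAT EVERY SPARSE NETWORK

In the *adapted case*, put $\Lambda=d^k+k\log n$ and allow any choice of DAGs $G_f\in\mathcal G_k$. In the *fixed case*, put $\Lambda=d^k$ and require all the $G_f$ to coincide.

**Theorem 4.** *There is $c=c(d)>0$ such that the following holds in either case, for $k\ge1$ and all sufficiently large $n$. In each of the settings (a) and (b), there is a finite family $(\mathcal M_f)$ of consistent admissible PDGs such that every allowed choice of DAGs satisfies*

$$
\mathbb E_f\,\mathrm{gap}(\mathcal M_f,G_f)\ge c/\Lambda
$$

*for uniformly random $f$. The PDGs in the family share the same arcs. Each arc has one source, one target and confidence $1$.*

*(a) If $d^k\le n/\log^2n$, the family can be chosen with $O(n\Lambda)$ arcs and all belief entries at least $1/(4d)$.*

*(b) If $d^k\le\sqrt n/\log n$, the family can be chosen so that every variable occurs in at most three arcs and all belief entries are at least $c/\Lambda^2$.*

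Appendix C gives the proof. The beliefs encode the Fourier coefficients of many random Boolean functions. If a network had a small gap, $O(\Lambda)$ of its samples would recover most values of those functions. That would exceed the information permitted by Lemma 2.

Part (a) shows that nearly deterministic beliefs are not needed for the lower bound. Part (b) shows that dense PDGs are not needed either: $3n/2$ pairwise beliefs are enough.

### 5.2 ONE PARENT AND BOUNDED TREEWIDTH

**Proposition 5.** *For every $w\ge1$ there is $c(d,w)>0$ with the following property. For all sufficiently large $n$, some consistent admissible PDG with beliefs on pairs of variables has gap at least $c(d,w)$ for every DAG whose moral graph has treewidth at most $w$. In particular, $\Gamma_{\rm ad}(n,1)=\Omega(1)$.*

The proof is in Appendix D. Two is thus the least number of parents for which the worst-case gap tends to zero. Moreover, the two-parent networks that achieve this must have unbounded treewidth. They have small tables and large treewidth, which is the setting for which sampling-based training was proposed.

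## 6 CONCLUSION

For admissible PDGs, in the range of Theorem 3, the worst-case tightness of a BN approximation is governed by the size of its tables and the information in its wiring. It does not depend on the treewidth of the PDG. Adapting the structure improves the rate by more than a constant factor exactly when $d^k$ is small compared with $k\log n$.

The gap is a confidence-weighted average, and our networks may badly violate the few beliefs that touch reserved variables. We do not treat structural incompatibility, deterministic beliefs, or the cost of optimization, which is NP-hard in general (Richardson et al., 2023). We also leave open the exact rate when the degree and the inverse belief entries are both bounded by constants.

## REFERENCES

Noga Alon and Bo'az Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, 2017.

Anonymous. Approximating inconsistency at scale in probabilistic dependency graphs. Submission to ICLR 2027, 2026.

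V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradžev. On economical construction of the transitive closure of an oriented graph. *Soviet Mathematics Doklady*, 11, 1970.

Clément Canonne, Ilias Diakonikolas, Daniel Kane, and Alistair Stewart. Testing Bayesian networks. In *COLT*, 2017.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.

Gregory F. Cooper and Edward Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9, 1992.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Cynthia Dwork and Sergey Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.

Ronald Fagin, Joseph Y. Halpern, and Nimrod Megiddo. A logic for reasoning about probabilities. *Information and Computation*, 87, 1990.

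Vishesh Jain, Frederic Koehler, and Andrej Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

Steffen L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

Edo Liberty, Michael Mitzenmacher, Justin Thaler, and Jonathan Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

Oleg B. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1, 1958.

Liam Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15(6), 2003.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Oliver E. Richardson. Loss as the inconsistency of a probabilistic dependency graph: Choose your model, not your loss function. In *AISTATS*, 2022.

Oliver Richardson and Joseph Y. Halpern. Probabilistic dependency graphs. In *AAAI*, 2021.

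Oliver E. Richardson, Joseph Y. Halpern, and Christopher De Sa. Inference for probabilistic dependency graphs. In *UAI*, 2023.

Neil Robertson and Paul D. Seymour. Graph minors II: Algorithmic aspects of tree-width. *Journal of Algorithms*, 7, 1986.

Dirk Van Gucht, Ryan Williams, David P. Woodruff, and Qin Zhang. The communication complexity of distributed set-joins with applications to matrix multiplication. In *PODS*, 2015.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

## A UPPER BOUNDS

### A.1 PROOF OF LEMMA 1

For a set $A$ of variables,

$$
H(\hat\nu_A)=\sum_x\hat\nu_A(x)\log\frac1{\nu_A(x)}-D(\hat\nu_A\|\nu_A),
$$

where sums range over the support of $\nu_A$. Taking expectations gives $\mathbb EH(\hat\nu_A)=H(\nu_A)-\mathbb ED(\hat\nu_A\|\nu_A)$. The first term on the right of (1) is linear in $\mu$, so

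$$
\mathbb E\,\mathrm{Inc}_a(\hat\nu)-\mathrm{Inc}_a(\nu)
=\mathbb ED(\hat\nu_{S\cup T}\|\nu_{S\cup T})-\mathbb ED(\hat\nu_S\|\nu_S).
$$

Drop the last term. For $A=S\cup T$, the inequality $\log u\le u-1$ gives

$$
\mathbb ED(\hat\nu_A\|\nu_A)\le\sum_x\frac{\operatorname{Var}\hat\nu_A(x)}{\nu_A(x)}=\sum_x\frac{1-\nu_A(x)}K\le\frac{d^r}K .
$$

Multiply by $\beta_a$ and sum over arcs. ∎

### A.2 RESERVING VARIABLES

Apply Lemma 1 to a minimizer of $\mathrm{Inc}_{\mathcal M}$. For any $K$, this gives assignments $x^{(1)},\dots,x^{(K)}$ whose empirical distribution $\hat\nu$ has incompatibility at most $\langle\!\langle\mathcal M\rangle\!\rangle+Bd^r/K$.

*Reserve* the $m$ variables of least load. The loads of all variables sum to at most $rB$, so the arcs touching reserved variables have total confidence at most $mrB/n$. Suppose $\mu$ has the same marginal as $\hat\nu$ on the unreserved variables. Each arc touching a reserved variable has $\mathrm{Inc}_a(\mu)\le L$, and every other arc has $\mathrm{Inc}_a(\mu)=\mathrm{Inc}_a(\hat\nu)$. Hence

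$$
\frac{\mathrm{Inc}_{\mathcal M}(\mu)-\langle\!\langle\mathcal M\rangle\!\rangle}{B}\le\frac{d^r}K+\frac{mrL}n . \tag{2}
$$

### A.3 PROOF OF THEOREM 1

Take $m=k$ and $K=d^k$, and index the assignments by $\mathbb Z_d^k$. Let the reserved variables be independent and uniform, with joint value $U$. Set each other variable $X$ to $x^{(U)}_X$. This distribution factorizes according to the hub network, and (2) gives the bound. ∎

### A.4 PROOF OF THEOREM 2

The gap never exceeds $L$, so we may assume $5k\sqrt n\le n$. Let $K=d^h$ be the largest power of $d$ that is at most $kb$. Then $K>kb/d$. Index the assignments by $\mathbb Z_d^h$. For a nonempty word $w$, let $w^-$ denote $w$ without its last symbol. The reserved variables play three roles.

**Seed nodes.** The roots $U_1,\dots,U_h$ are independent and uniform. Write $U$ for their joint value.

**Indicator nodes.** Let $I_\emptyset$ be the constant $1$. For each word $u$ over $\mathbb Z_d$ of length $1\le j\le h$, introduce a node

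$$
I_u=I_{u^-}\cdot\mathbf 1[U_j=u_j].
$$

It has at most two parents and indicates whether $U$ begins with $u$. There are at most $2K$ such nodes.

**Pattern nodes.** Partition $\mathbb Z_d^h$ into $k$ possibly empty blocks $C_1,\dots,C_k$, each of size at most $b$. List the elements of $C_g$ as $u_{g,1},u_{g,2},\dots$. Let $W_{g,\emptyset}$ be the constant $0$. For each word $w$ over $\mathbb Z_d$ of length $1\le\ell\le|C_g|$, introduce a node

$$
W_{g,w}=W_{g,w^-}+w_\ell\,I_{u_{g,\ell}}\pmod d .
$$

It has at most two parents. By induction, it equals $w_j$ if $U=u_{g,j}$ for some $j\le\ell$, and it equals $0$ otherwise. There are at most $2kd^b\le2k\sqrt n$ pattern nodes.

Since $h\le K\le kb\le k\sqrt n$, the number of reserved variables is

$$
m\le h+2K+2k\sqrt n\le5k\sqrt n .
$$

For an unreserved variable $X$, let $w(X,g)$ be the word that lists $x^{(u)}_X$ for $u\in C_g$. Set

$$
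X=\sum_{g=1}^kW_{g,w(X,g)}\pmod d .
$$

This node has at most $k$ parents. Only the block containing $U$ contributes, so $X=x^{(U)}_X$. The graph is acyclic, and the unreserved variables have the marginal of $\hat\nu$. Now apply (2). ∎

**Unequal domains.** Suppose instead that variables have between $2$ and $d$ values. Run the construction over $\mathbb Z_2$ with a single block, and let each unreserved variable read one pattern node per binary digit of its value. Lemma 1 and (2) still apply. They give a gap of $O(1/\log n+L/\sqrt n)$ with $\max\{2,\lceil\log_2d\rceil\}$ parents.

## B PROOF OF LEMMA 2

For any probability distribution $Q$ on sequences of $N$ assignments,

$$
I(F;x^{1:N})\le\mathbb E\log\frac{\prod_\tau\mu_F(x^\tau)}{Q(x^{1:N})}. \tag{3}
$$

Indeed, the difference between the two sides is the relative entropy of the law of $x^{1:N}$ with respect to $Q$. We construct a suitable $Q$.

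**Leaders.** Fix a topological order of each $G_f$, using the same order for equal DAGs. The *leader* of a group is its first member in that order. The *skeleton* of $f$ records, for each group $g$, its leader $\ell_g$ and that leader's parent set $\mathrm{Pa}(\ell_g)$. Let $\mathfrak S$ be the set of skeletons that occur. Then

$$
|\mathfrak S|\le\big(n(n+1)^k\big)^q\le(n+1)^{(k+1)q},
$$

and $|\mathfrak S|=1$ if all the DAGs coincide.

Given a skeleton and a conditional probability table $\theta_g$ for each leader, define

$$
\pi_\theta(x)=\prod_g\theta_g\big(x_{\ell_g}\mid x_{\mathrm{Pa}(\ell_g)}\big),
\qquad
Q_\theta(x)=\pi_\theta(x)\prod_{e\in\mathcal E}P_0(\Delta_e(x)).
$$

We claim that $Q_\theta$ is a probability distribution. Fix the values of all the differences $\Delta_e$. Assignments with these differences correspond bijectively to assignments of the leaders, and each variable is a function of its group's leader.

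Order the groups by the positions of their leaders in a topological order that produced the skeleton. A parent of $\ell_g$ precedes $\ell_g$, so it belongs to an earlier group. With the differences fixed, $\pi_\theta$ is therefore a BN on the leaders, and it sums to one. Summing over the differences proves the claim.

**The mixture.** Choose a skeleton uniformly from $\mathfrak S$. Choose each row of each $\theta_g$ independently and uniformly from the probability simplex. Let $Q$ be the resulting mixture of the laws $Q_\theta^{\otimes N}$.

Fix $f$ and a sequence $x^{1:N}$. Let $\theta^f$ be the leaders' tables in $\mu_f$. All other BN factors are at most one, so $\mu_f\le\pi_{\theta^f}$ pointwise.

Consider a row that is used $m$ times in the sequence, with outcome counts $(m_v)_{v\in\mathbb Z_d}$. Let $M=m!/\prod_vm_v!$. For any row $p$, the multinomial theorem gives $\prod_vp_v^{m_v}\le1/M$. For a uniformly random row, the Dirichlet integral gives

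$$
\mathbb E\prod_vp_v^{m_v}=\frac1{M\binom{m+d-1}{d-1}}\ge\frac1{M(m+1)^{d-1}} .
$$

Replacing the true row by the mixture thus loses a factor of at most $(m+1)^{d-1}$. Each leader has at most $d^k$ rows, whose numbers of uses sum to $N$. By concavity of the logarithm, the total logarithmic loss per leader is at most $(d-1)d^k\log(1+N/d^k)$.

Keeping only the skeleton of $f$ in the mixture, we obtain

$$
\log\frac{\prod_\tau\mu_f(x^\tau)}{Q(x^{1:N})}
\le\sum_{\tau=1}^N\sum_{e\in\mathcal E}\log\frac1{P_0(\Delta_e(x^\tau))}
+q\,d^{k+1}\log\Big(1+\frac N{d^k}\Big)+\log|\mathfrak S| .
$$

Take expectations and apply (3). ∎

## C PROOF OF THEOREM 4

### C.1 THE INSTANCES

**Parameters.** The function $x\mapsto\log(1+80x)/x$ decreases to zero on $(0,\infty)$. Choose $C=C(d)\ge1$ so that

$$
\frac4C+\frac{d\log(1+80C)}C\le\frac1{32}.
$$

Let $K=2^h$ be the least power of two that is at least $C\Lambda$, so $K\le2C\Lambda$. Put $N=80K$.

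We have $K/d^k\ge C$. In the adapted case we also have $(k+1)\log(n+1)\le4k\log n\le4K/C$. In both cases, therefore,

$$
\text{the bracket in Lemma 2 is at most }K/32. \tag{4}
$$

The remaining parameters depend on the part of the theorem:

- In part (a), put $R=n-K$ and $\eta=1/4$.
- In part (b), put $R=\lfloor n/(2K)\rfloor$ and $\eta=1/\big(2d(64N)^2\big)$.

The hypotheses give $K=o(n)$ in (a) and $K=o(\sqrt n)$ in (b), uniformly in $k$. For large $n$, both parts thus have $R\ge K$ and $\eta/d\ge1/n$.

**Variables and arcs.** Let $i$ range over $\{1,\dots,R\}$. Let $j$ range over $\{0,1\}^h$, listed in any fixed order.

In part (a), the variables are $Y_j$ and $Z_i$. For every pair $(i,j)$ there is a *cross arc* $Y_j\to Z_i$. Each variable forms its own group, so $q=K+R\le2R$. We write $Y_{ij}=Y_j$ and $Z_{ij}=Z_i$.

In part (b), there are distinct variables $Y_{ij}$ and $Z_{ij}$, with a cross arc $Y_{ij}\to Z_{ij}$ for every pair $(i,j)$. For each $j$, the variables $(Y_{ij})_i$ form a group. For each $i$, the variables $(Z_{ij})_j$ form a group. Consecutive members of each group are joined by *copy arcs*, and these are the path edges $\mathcal E$. Fewer than $2K$ variables remain; they occur in no arc and form singleton groups. Thus $q\le3K+R\le4R$ and $|\mathcal E|\le2KR$. Every variable occurs in at most three arcs.

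All confidences equal one, so $B\le3KR$ in both parts.

**Beliefs.** An instance is indexed by a tuple $f=(f_1,\dots,f_R)$ of functions $f_i:\{0,1\}^h\to\{\pm1\}$. Write

$$
\chi_j(s)=(-1)^{\langle j,s\rangle},\qquad\hat f_i(j)=\frac1K\sum_sf_i(s)\chi_j(s).
$$

Define $\iota(+1)=0$ and $\iota(-1)=1$ in $\mathbb Z_d$. Generate a joint distribution $\nu_f$ as follows.

1. Draw $s\in\{0,1\}^h$ and $\sigma\in\mathbb Z_d$ independently and uniformly.
2. Set $Y_{ij}=\sigma+\iota(\chi_j(s))$ and $Z_{ij}=\sigma+\iota(f_i(s))$. Give leftover variables independent uniform values.
3. Independently for each variable, with probability $\eta$, replace its value by a fresh uniform one.

The beliefs of $\mathcal M_f$ are the corresponding conditionals of $\nu_f$, so $\mathcal M_f$ is consistent. By step 3, every belief entry is at least $\eta/d$. This gives admissibility and the entry bounds in the theorem.

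The law $\nu_f$ is unchanged when the same element of $\mathbb Z_d$ is added to all variables. On each arc, the difference between target and source is therefore independent of the source. Put $\rho=(1-\eta)^2\ge1/2$. For every source value, the cross belief $(i,j)$ assigns probability

$$
p_{ij}=\rho\,\frac{1+\hat f_i(j)}2+\frac{1-\rho}d \tag{5}
$$

to the event $Z_{ij}=Y_{ij}$. For every source value, a copy belief gives the difference the law

$$
P_0=\rho\,\delta_0+(1-\rho)\,\mathrm{Unif}(\mathbb Z_d).
$$

### C.2 AN ACCURATE NETWORK REVEALS THE INSTANCE

Let $\mu_f$ attain $\langle\!\langle\mathcal M_f\rangle\!\rangle^{G_f}$, and let $F$ be uniform. Define

$$
\varepsilon=\frac{\mathbb E\,\mathrm{Inc}_{\mathcal M_F}(\mu_F)}{KR}.
$$

Suppose, for a contradiction, that $\varepsilon\le1/(2560K)$. Draw $x^{1:N}$ independently from $\mu_F$.

Fix $f$ and a cross arc $a=(i,j)$. Under the reference measure $\mathbb P_a(T\mid S)\mu_f(S)$, the event $Z_{ij}=Y_{ij}$ has probability $p_{ij}$. Data processing and Pinsker's inequality give

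$$
\big(\mu_f(Z_{ij}=Y_{ij})-p_{ij}\big)^2\le\tfrac12\mathrm{Inc}_a(\mu_f).
$$

Let $\tilde p_{ij}$ be the frequency of this event in the sample. Its variance given $f$ is at most $1/(4N)$. Invert (5) by setting

$$
g_i(j)=\frac2\rho\Big(\tilde p_{ij}-\frac{1-\rho}d\Big)-1 .
$$

Then $g_i(j)-\hat f_i(j)=(2/\rho)(\tilde p_{ij}-p_{ij})$. Since $(2/\rho)^2\le16$,

$$
\mathbb E\big[(g_i(j)-\hat f_i(j))^2\,\big|\,F=f\big]\le8\,\mathrm{Inc}_a(\mu_f)+\frac4N .
$$

Put $\tilde f_i(s)=\sum_jg_i(j)\chi_j(s)$, which is a function of the sample alone. Parseval's identity gives

$$
\frac1{KR}\sum_{i,s}\mathbb E\big(\tilde f_i(s)-F_i(s)\big)^2
=\frac1R\sum_{i,j}\mathbb E\big(g_i(j)-\hat F_i(j)\big)^2
\le8K\varepsilon+\frac{4K}N\le\frac1{10}.
$$

Estimate $F_i(s)$ by the sign of $\tilde f_i(s)$. A wrong sign requires a squared error of at least one, so the average error probability is at most $1/10$.

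The $KR$ values $F_i(s)$ are independent uniform bits. Let $H_2$ denote binary entropy in nats. Subadditivity of entropy, Fano's inequality and the concavity of $H_2$ yield

$$
I(F;x^{1:N})\ge KR\big(\log2-H_2(1/10)\big)>KR/3 . \tag{6}
$$

### C.3 A SPARSE NETWORK CANNOT REVEAL THAT MUCH

We bound the two terms of Lemma 2. By (4) and $q\le4R$, the second term is at most $KR/8$. In part (a) there are no path edges, so the first term is zero.

In part (b), fix $f$ and a copy arc $e$. Let $P'$ be the law of $\Delta_e$ under $\mu_f$. Data processing gives $D(P'\|P_0)\le\mathrm{Inc}_e(\mu_f)$.

For any function $\psi$, Jensen's inequality gives $\mathbb E_{P'}\psi\le D(P'\|P_0)+\log\mathbb E_{P_0}\exp(\psi)$. Take $\psi=\frac12\log(1/P_0)$. The mass of $P_0$ away from zero is at most $1-\rho\le2\eta$, so Cauchy–Schwarz gives

$$
\mathbb E_{P_0}\exp(\psi)=\sum_v\sqrt{P_0(v)}\le1+\sqrt{2d\eta}=1+\frac1{64N}.
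$$

Consequently,

$$
\mathbb E_{P'}\log\frac1{P_0}\le2\,\mathrm{Inc}_e(\mu_f)+\frac1{32N}.
$$

Sum over the at most $2KR$ copy arcs, average over $f$, and multiply by $N$. The first term of Lemma 2 is then at most

$$
2N\varepsilon KR+\frac{KR}{16}\le\frac{KR}{16}+\frac{KR}{16}=\frac{KR}8 .
$$

In both parts we conclude that $I(F;x^{1:N})\le KR/4$, contradicting (6). Hence $\varepsilon>1/(2560K)$. Each $\mathcal M_f$ is consistent and $B\le3KR$, so

$$
\mathbb E_f\,\mathrm{gap}(\mathcal M_f,G_f)\ge\frac\varepsilon3>\frac1{7680K}\ge\frac1{15360\,C\Lambda}.\qquad∎
$$

## D PROOF OF PROPOSITION 5

Put $m=d^{w+1}$ and $J=4m+2w+4$, and mark variables $X_1,\dots,X_J$. Define $\phi:\mathbb Z_d\to\mathbb R$ by $\phi(0)=1$, $\phi(1)=-1$, and $\phi=0$ elsewhere. On the marked variables, let

$$
\nu(x)=d^{-J}\Big(1+\sum_{i<j}\frac{\phi(x_i)\phi(x_j)}{J^2(i+j)}\Big).
$$

The inner sum has mean zero under the uniform distribution and absolute value below $1/2$. Thus $\nu$ is a probability distribution.

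For each $i<j$, include an arc $\emptyset\to\{X_i,X_j\}$ of confidence one whose belief is $\nu(X_i,X_j)$. This PDG is consistent, and it is admissible once $n\ge\max\{J,2d^2\}$. For $i\ne j$,

$$
\mathbb E_\nu\,\phi(X_i)\phi(X_j)=\frac{4}{d^2J^2}\cdot\frac1{i+j}.
$$

For disjoint index sets $A,A'$ of size $m+1$, these numbers form a nonzero multiple of a Cauchy matrix, which is nonsingular. There are finitely many such pairs of sets, and the matrices of rank at most $m$ form a closed set. So there is $\delta=\delta(d,w)>0$ such that each of these matrices differs from every matrix of rank at most $m$ by at least $\delta$ in some entry.

Let $\mu$ factorize according to a DAG whose moral graph has treewidth at most $w$. By the balanced-separator property of treewidth (Robertson & Seymour, 1986), there is a set $Z$ of at most $w+1$ variables whose removal leaves at most $J/2$ marked variables in each component.

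Collect components until they contain at least $m+1$ marked variables. They then contain at most $m+J/2$, so the remaining components contain at least

$$
J-(w+1)-m-J/2=m+1 .
$$

Choose $A$ among the collected components and $A'$ among the others. Separation in the moral graph implies that $X_A$ and $X_{A'}$ are independent given $Z$ under $\mu$ (Lauritzen, 1996). The matrix $\big(\mathbb E_\mu\phi(X_i)\phi(X_j)\big)_{i\in A,\,j\in A'}$ is therefore a sum of at most $d^{w+1}=m$ matrices of rank at most one.

Some entry of this matrix differs from its value under $\nu$ by at least $\delta$. Since $|\phi|\le1$, Pinsker's inequality gives $\mathrm{Inc}_a(\mu)\ge\delta^2/2$ on the corresponding arc. As $B\le J^2/2$, the gap is at least $\delta^2/J^2$.

Finally, the moral graph of a DAG in $\mathcal G_1$ is a forest, so the case $w=1$ gives $\Gamma_{\rm ad}(n,1)=\Omega(1)$. ∎
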